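\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\sX}{\mathsf{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Failure Probability versus Network Diameter]{Compositional Barrier Certificates for Strictly Dissipative Networks with Independent Noises: Failure Probability versus Network Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the safety guarantees that a network of $N$ discrete-time stochastic systems inherits from control sub-barrier certificates of its subsystems. The dissipativity-type theorem of Anand, Lavaei and Zamani adds these certificates. It bounds the probability that all subsystems are ever unsafe at the same time by the average of their initial levels, a bound that does not improve with $N$. We assume in addition that the noises of the subsystems are independent and that the compositionality inequality is strict. From the same local certificates and controllers, we construct a control barrier certificate which is a minimum of products over partitions of the network. Suppose that the margin and the gains are uniform in $N$ and that all initial levels are at most $\eta<1$. The infinite-horizon bound then becomes $e^{-cD}$ on connected bounded-degree or vertex-transitive graphs of diameter $D$, hence $e^{-cN}$ on rings. This order is optimal when no uniform bound is imposed on the local certificates, and neither additional assumption can be dropped. On an arbitrary connected graph, we bound the worst-case exponent from both sides by multiples of the value of one linear program, taken at two arbitrarily close values of a margin parameter. The new bounds carry over to the safety tasks of deterministic Streett automata and are illustrated on a network of rooms.
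\end{abstract}

\maketitle

\section{Introduction}

Barrier certificates give probabilistic guarantees for stochastic systems without discretizing the state space \cite{Kushner,PJP}. Together with an automaton, they also handle temporal logic specifications \cite{WTL,JSZ}. Searching for a certificate of a large network is rarely feasible, so compositional methods compute one small certificate per subsystem and then combine them.

Anand, Lavaei and Zamani \cite{ALZ} developed such a method for $\omega$-regular specifications. Subsystem $i$ carries a function $\B_i\ge0$ which is at most $\eta_i$ on its initial set, is at least $1$ on its unsafe set, and obeys a dissipation inequality. Under a linear matrix inequality (LMI), $\sum_i\B_i$ is a supermartingale \cite[Theorem 4.3]{ALZ}. The product of the unsafe sets is then reached with probability at most
\[
\bar\eta:=\frac1N\sum_{i=1}^N\eta_i .
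\]
These averages are the factors in the $\omega$-regular guarantee \cite[Theorem 6.1]{ALZ}. For identical subsystems they do not depend on $N$, as noted in \cite[Remark 6.5]{ALZ}.

For uncoupled subsystems with independent noises, the probability in question is at most $\prod_i\eta_i$. This argument fails under coupling. A single subsystem can make a rare, large excursion and pass the stored energy on to all the others. The product of the local certificates is then no longer a supermartingale.

In this paper, we determine how much of the exponential decay survives. We make two assumptions beyond those of \cite{ALZ}: the noises of different subsystems are independent, and the LMI is strict. Strictness is measured by a parameter $\gamma>0$, which is independent of $N$ when the margin of the LMI and the gains are uniform in $N$ (Lemma~\ref{lem:margin}). The local certificates may be unbounded, and no moment condition is needed beyond the dissipation inequality. Under these assumptions we prove the following, where $c>0$ does not depend on $N$.

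\begin{itemize}
\item The same local certificates and controllers yield a new control barrier certificate (Theorem~\ref{thm:main}). If $\bar\eta<1$, it replaces the bound $\bar\eta$ by $e^{-cN}$ on rings and by $e^{-cN^{1/n}}$ on $n$-dimensional cubic grids. The same orders hold for the event that a fraction $\rho>\bar\eta$ of the subsystems is ever unsafe at once (Corollary~\ref{cor:thin}).
\item Let $\eta_i\le\eta<1$ for all $i$. On every connected graph, the exponent of the worst-case failure probability lies between multiples of $\kappa_\theta$ and $\kappa_\gamma$. Here $\kappa$ is the value of an explicit linear program, $\theta<\gamma$ is arbitrarily close to $\gamma$, and the constants depend only on $\eta$ and $\theta/\gamma$ (Theorem~\ref{thm:tight}).
\item For fixed $\gamma$ and $\eta$, that exponent is of the order of the diameter on vertex-transitive graphs and on graphs of bounded degree (Corollary~\ref{cor:diam}). The worst case is taken without a uniform bound on the local certificates.
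\item If either additional assumption is removed, the bound of \cite{ALZ} is attained on every connected graph (Proposition~\ref{prop:nec}).
\end{itemize}
We then insert the new bounds into an automaton decomposition (Theorem~\ref{thm:omega}) and apply them to a ring of $300$ rooms.

\medskip
{\bf Related Literature.} The closest result is \cite[Theorem 4.3]{ALZ}, whose LMI comes from deterministic dissipativity theory \cite{AMP}. Dissipativity-based constructions have since been given for continuous-time hybrid systems \cite{NZ}, Markovian switching \cite{LF22} and switched networks \cite{LF24}. A small-gain construction appears in \cite{ALZsg}. To our knowledge, the existing constructions combine the local certificates by a weighted sum or a maximum, and none derives a coupled infinite-horizon bound that decays with the size of the network. Our results differ in two directions. First, the certificate uses the independence of the noises and the distances in the interconnection graph. Second, the bound comes with a converse that applies to every method using the same local information.

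Supermartingale rules for $\omega$-regular properties have also advanced considerably \cite{AGR,KU,AGIR}, and several come with completeness theorems. Those certificates are functions of the entire state, and the completeness theorems do not construct them from local data. Exponential certificates for a single system are studied in \cite{ST}.

Several of our tools are borrowed. Multiplying independent nonnegative variables is the classical Chernoff device. Lemma~\ref{lem:margin} is a conjugation argument in the style of Combes and Thomas \cite{CT}. Weights with bounded ratios play the role of price systems under proportional transaction costs \cite{Kabanov}. Our growth condition on balls is a discrete Frostman condition \cite{Mattila}. The converse uses a Vitali selection of tight balls, as in primal-dual clustering \cite{CP}. The decomposition in Section~\ref{sec:spec} adapts that of \cite{WTL,JSZ,ALZ}.

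\section{Discrete-Time Stochastic Control Systems}

\subsection{Notations}
We write $\N=\{0,1,\dots\}$ and $V=\{1,\dots,N\}$, with $N\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. For $\mu\in\R^N$ and $S\subseteq V$, we put $\mu(S)=\sum_{i\in S}\mu_i$. All sets and maps are Borel measurable.

For a connected undirected graph $G$ on $V$, adjacency is written $i\sim j$, the graph distance is $d(i,j)$, and the diameter is $D$. The ball of radius $r\in\N$ around $c$ is $\Nb(c,r)=\{j: d(c,j)\le r\}$. The graph is vertex-transitive if its automorphisms map any vertex to any other.

\subsection{Interconnected Stochastic Control Systems}

\begin{definition}
A \emph{network on $G$} consists of subsystems
\[
\mathfrak S_i:\quad x_i(k+1)=f_i\big(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k)\big),\qquad y_i(k)=h_i(x_i(k)),\qquad i\in V,
\]
coupled by $w=My$. Here $x_i\in X_i$ is the state, $\nu_i\in U_i$ the external input, $w_i\in W_i$ the internal input and $y_i$ the internal output, all in Euclidean spaces. The matrix $M$ maps all output values into $\prod_iW_i$, and its blocks satisfy $M_{ij}=0$ unless $i=j$ or $i\sim j$. The vectors $\varsigma(k)=[\varsigma_1(k);\dots;\varsigma_N(k)]$, $k\in\N$, are independent and identically distributed.
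\end{definition}

We write $X=\prod_iX_i$ and $x(k+1)=f(x(k),\nu(k),\varsigma(k))$ for the interconnected system.

\begin{assumption}\label{as:ind}
For each $k$, the noises $\varsigma_1(k),\dots,\varsigma_N(k)$ are mutually independent.
\end{assumption}

\section{Control (Sub-)Barrier Certificates}

The next two notions are those of \cite{ALZ}, with the controllers made explicit.

\begin{definition}
Let $X_{0_i},X_{u_i}\subseteq X_i$. A function $\B_i:X_i\to\R_{\ge0}$ is a \emph{control sub-barrier certificate} (CSBC) with controller $\nu_i:X_i\to U_i$, level $\eta_i\ge0$ and symmetric matrix $\sX_i$ if $\B_i\le\eta_i$ on $X_{0_i}$, $\B_i\ge1$ on $X_{u_i}$, and
\begin{equation}\label{eq:csbc}
\E\big[\B_i(f_i(x_i,\nu_i(x_i),w_i,\varsigma_i))\big]\le\B_i(x_i)+s_i(w_i,h_i(x_i))
\end{equation}
for all $x_i\in X_i$ and $w_i\in W_i$, where
\[
s_i(w_i,y_i)=\begin{bmatrix}w_i\\y_i\end{bmatrix}^T\sX_i\begin{bmatrix}w_i\\y_i\end{bmatrix},\qquad
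\sX_i=\begin{bmatrix}\sX_i^{11}&\sX_i^{12}\\ \sX_i^{21}&\sX_i^{22}\end{bmatrix}.
\]
\end{definition}

\begin{definition}
Let $X_0,X_u\subseteq X$. A function $\B:X\to\R_{\ge0}$ is a \emph{control barrier certificate} (CBC) with controller $\nu$ and levels $0\le\beta_0<\beta_u$ if $\B\le\beta_0$ on $X_0$, $\B\ge\beta_u$ on $X_u$, and
\begin{equation}\label{eq:cbc}
\E\big[\B(f(x,\nu(x),\varsigma))\big]\le\B(x),\qquad\forall x\in X.
\end{equation}
\end{definition}

Ville's inequality states that a nonnegative supermartingale $Z$ satisfies $\PP\{\sup_kZ_k\ge\beta\}\le\E[Z_0]/\beta$ for all $\beta>0$ (see \cite{Kushner}). Thus, under a CBC and its controller,
\begin{equation}\label{eq:ville}
\PP\{x(k)\in X_u\text{ for some }k\in\N\}\le\beta_0/\beta_u,\qquad\forall x(0)\in X_0 .
\end{equation}

Given CSBCs, we put $X_0=\prod_iX_{0_i}$ and let $I(x)=\{i\in V:x_i\in X_{u_i}\}$ be the set of unsafe subsystems. Until Section~\ref{sec:spec}, the network runs under the controllers $\nu_i$ of its CSBCs. Let $\sX^{lm}$ be the block-diagonal matrix with blocks $\sX_i^{lm}$. The compositionality condition is
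\begin{equation}\label{eq:lmi}
\begin{bmatrix}M\\ \mathbb I\end{bmatrix}^T
\begin{bmatrix}\sX^{11}&\sX^{12}\\ \sX^{21}&\sX^{22}\end{bmatrix}
\begin{bmatrix}M\\ \mathbb I\end{bmatrix}\preceq-\varepsilon\,\mathbb I ,
\end{equation}
where $\mathbb I$ is the identity matrix. We call $\varepsilon\ge0$ the \emph{margin}.

With $\varepsilon=0$, \cite[Theorem 4.3]{ALZ} shows that $\sum_i\B_i$ satisfies \eqref{eq:cbc}. For $0<\rho\le1$ and $x(0)\in X_0$, this gives
\begin{equation}\label{eq:old}
\PP\{|I(x(k))|\ge\rho N\text{ for some }k\}\le\bar\eta/\rho .
\end{equation}
The case $\rho=1$ is the one stated there.

\begin{problem}
Under Assumption~\ref{as:ind} and condition \eqref{eq:lmi} with $\varepsilon>0$, improve \eqref{eq:old} without changing the CSBCs or their controllers, and determine how far it can be improved.
\end{problem}

\section{Compositional Construction of CBC}

\subsection{Weighted Compositionality Condition}

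A margin in \eqref{eq:lmi} allows the local inequalities to be added with any weights that vary slowly along $G$.

\begin{definition}
Let $\gamma\ge0$. A vector $a\in\R^N_{>0}$ is \emph{$\gamma$-regular} if $a_i\le e^\gamma a_j$ whenever $i\sim j$. Equivalently, $a_i\le e^{\gamma d(i,j)}a_j$ for all $i,j$. The CSBCs satisfy \emph{condition $(\mathrm C_\gamma)$} if
\[
\sum_{i\in V}a_i\,s_i\big((My)_i,y_i\big)\le0\qquad\text{for all $y$ and all $\gamma$-regular $a$.}
\]
\end{definition}

Condition $(\mathrm C_0)$ is exactly \eqref{eq:lmi} with $\varepsilon=0$, and $(\mathrm C_\gamma)$ implies $(\mathrm C_\theta)$ for $0\le\theta\le\gamma$.

\begin{lemma}\label{lem:margin}
Suppose \eqref{eq:lmi} holds with $\varepsilon>0$. Let $m$ be the norm of the $N\times N$ matrix with zero diagonal and off-diagonal entries $\|M_{ij}\|$. Then $(\mathrm C_\gamma)$ holds for every $\gamma\ge0$ such that $u=(e^{\gamma/2}-1)m$ satisfies
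\begin{equation}\label{eq:margin}
2u\,\|\sX^{11}M+\sX^{12}\|+u^2\|\sX^{11}\|\le\varepsilon .
\end{equation}
\end{lemma}

The proofs of all statements are collected in the Appendix. Inequality \eqref{eq:margin} always has a solution $\gamma>0$. This solution can be chosen independently of $N$ if the margin and the gains are \emph{uniform}. By this we mean that $\varepsilon$ is bounded below, while the norms $\|\sX_i\|$ and the row and column sums of $(\|M_{ij}\|)_{i,j}$ are bounded above.

\subsection{Compositional CBC for Interconnected Systems}

A map $\phi:V\to V$ assigns each subsystem to a \emph{center} and so partitions $V$ into the clusters $\phi^{-1}(c)$. For $\mu\in\R^N_{>0}$, define
\begin{equation}\label{eq:B}
\B(x)=\min_{\phi:V\to V}\ \prod_{c\in V}\Big(1+\mu_c\sum_{j\in\phi^{-1}(c)}e^{\gamma d(c,j)}\,\B_j(x_j)\Big).
\end{equation}
Certificates are added within a cluster and multiplied across clusters. When all $\B_j$ are small, the product over singletons is minimal. When one $\B_j$ is large, it absorbs the neighbors that it could drive into their unsafe sets. For $\gamma=0$ and constant $\mu$, formula \eqref{eq:B} reduces to $1+\mu_1\sum_j\B_j$, the certificate of \cite{ALZ} up to an affine map.

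\begin{lemma}\label{lem:super}
Let Assumption~\ref{as:ind} and $(\mathrm C_\gamma)$ hold with $\gamma\ge0$. For every $\mu\in\R^N_{>0}$, the function \eqref{eq:B} satisfies \eqref{eq:cbc} with $\nu(x)=[\nu_1(x_1);\dots;\nu_N(x_N)]$.
\end{lemma}

The key point is that the gradient of a minimizing product is automatically $\gamma$-regular. We now state the main result.

\begin{theorem}\label{thm:main}
Consider a network on $G$ that satisfies Assumption~\ref{as:ind} and whose CSBCs satisfy $(\mathrm C_\gamma)$. Let $\theta\in[0,\gamma]$ and $t>0$, and let $\mu$ be a $\theta$-regular vector with
\begin{equation}\label{eq:frost}
\mu(\Nb(c,r))\le t+(\gamma-\theta)r,\qquad\forall c\in V,\ r\in\N .
\end{equation}
Then the function \eqref{eq:B} satisfies
\begin{equation}\label{eq:sandwich}
\exp\Big(\frac{\mu(I(x))}{1+t}\Big)\le\B(x)\le\exp\Big(\sum_{i\in V}\mu_i\B_i(x_i)\Big),\qquad\forall x\in X.
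\end{equation}
For every $b>(1+t)\sum_i\mu_i\eta_i$, it is a CBC for $X_0$ and $\{x:\mu(I(x))\ge b\}$, and for all $x(0)\in X_0$,
\begin{equation}\label{eq:main}
\PP\big\{\mu(I(x(k)))\ge b\text{ for some }k\in\N\big\}\le\exp\Big(\sum_{i\in V}\mu_i\eta_i-\frac b{1+t}\Big).
\end{equation}
\end{theorem}

Constant weights already give explicit bounds.

\begin{corollary}\label{cor:thin}
Let Assumption~\ref{as:ind} and $(\mathrm C_\gamma)$ hold with $\gamma>0$. Suppose that $\ell>0$ satisfies $|\Nb(c,r)|\le(2r+1)N/\ell$ for all $c$ and $r$. Then, for $\bar\eta<\rho\le1$, $0<t\le\gamma/2$ and $x(0)\in X_0$,
\begin{equation}\label{eq:thin}
\PP\{|I(x(k))|\ge\rho N\text{ for some }k\}\le\exp\Big(-t\ell\Big(\frac\rho{1+t}-\bar\eta\Big)\Big).
\end{equation}
In particular, this probability is at most
\begin{equation}\label{eq:thin2}
\exp\Big(-\frac\ell4\,(\rho-\bar\eta)\min\{\gamma,\rho-\bar\eta\}\Big).
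\end{equation}
One can take $\ell=N$ on paths and rings, $\ell=N^{1/n}$ on $n$-dimensional cubic grids, and $\ell=D+1$ on vertex-transitive graphs.
\end{corollary}

\begin{remark}
The minimum in \eqref{eq:B} never has to be evaluated, since the controllers are the local ones and \eqref{eq:main} is explicit. For fixed $\theta$ and $t$, the constraints on $\mu$ are linear. The bound \eqref{eq:old} remains valid, so the smaller of the two can always be used.
\end{remark}

\begin{remark}\label{rem:ext}
Two variants follow from the proof of Lemma~\ref{lem:super}, under the same assumptions.
\begin{enumerate}
\item[(i)] If constants $\psi_i\ge0$ are added to the right-hand side of \eqref{eq:csbc}, as is usual with additive noise, then \eqref{eq:main} holds on the horizon $0\le k\le T$ with $\eta_i+T\psi_i$ in place of $\eta_i$.
\item[(ii)] If $\B_i\le K$ on $X_i$ for all $i$, and $0<\tau\le(e^\gamma-1)/K$, then the plain product $\prod_i(1+\tau\B_i)$ satisfies \eqref{eq:cbc}. On any graph, the probability in \eqref{eq:thin} is then at most $\big((1+\tau\bar\eta)/(1+\tau)^\rho\big)^N$.
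\end{enumerate}
The bound in (ii) becomes trivial as $K\to\infty$. It is unavailable, for example, for nonconstant polynomial certificates on $\R^n$. Theorem~\ref{thm:main} does not involve $K$.
\end{remark}

\section{Tightness of the Probability Bounds}

We now ask for the best guarantee that follows from the local information.

\begin{definition}
For $\gamma>0$ and $\eta\in(0,1)$, the \emph{worst-case failure probability} $p^*(G,\gamma,\eta)$ is the supremum of
\[
\PP\{I(x(k))=V\text{ for some }k\}
\]
over all networks on $G$ satisfying Assumption~\ref{as:ind}, all CSBCs satisfying $(\mathrm C_\gamma)$ with $\eta_i\le\eta$ for every $i$, and all $x(0)\in X_0$. The \emph{capacity} of $G$ is
\begin{equation}\label{eq:cap}
\kappa_\gamma=\max\big\{v(V):\ v\text{ is $\gamma$-regular},\ v(\Nb(c,r))\le1+\gamma r\ \ \forall c\in V,\ 0\le r\le D\big\}.
\end{equation}
\end{definition}

This is a linear program with $N$ variables and $O(N^2)$ constraints. Allowing zero entries adds only the vector $0$ to its feasible set, because $G$ is connected. Hence the maximum is attained. The constant vector $1/N$ is feasible, so $\kappa_\gamma\ge1$. Also, $\kappa_\gamma$ is nondecreasing in $\gamma$.

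\begin{theorem}\label{thm:tight}
For every connected graph $G$, every $\gamma>0$, $\eta\in(0,1)$ and $0<t<1/\eta-1$,
\begin{equation}\label{eq:tight}
t\Big(\frac1{1+t}-\eta\Big)\kappa_{\gamma/(1+t)}\ \le\ -\ln p^*(G,\gamma,\eta)\ \le\ \max\Big\{9,\ln\frac1\eta\Big\}\,\kappa_\gamma .
\end{equation}
In particular, $-\ln p^*\ge\frac14(1-\eta)^2\kappa_{2\gamma/3}$. The right inequality is witnessed by a network that also satisfies \eqref{eq:lmi} with margin $1-e^{-\gamma}$.
\end{theorem}

On two large classes of graphs, the exponent is of the order of the diameter.

\begin{corollary}\label{cor:diam}
Let $\gamma>0$ and $\eta\in(0,1)$. Every connected graph satisfies
\begin{equation}\label{eq:diamup}
-\ln p^*\le\ln(1/\eta)+2\gamma D .
\end{equation}
Conversely:
\begin{enumerate}
\item[(i)] if $G$ is vertex-transitive, then
\[
-\ln p^*\ge\tfrac14(1-\eta)\min\{\gamma,1-\eta\}(D+1);
\]
\item[(ii)] if $G$ has maximum degree at most $\Delta$, then, with $\theta=2\gamma/3$,
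\[
-\ln p^*\ge\frac{(1-\eta)^2}4\cdot\frac{\theta^2\,(D+1)}{\theta^2+14\theta+2\ln(\Delta+1)};
\]
\item[(iii)] if $G$ is a ring, then
\[
\frac{\gamma N}2\Big(\frac1{1+\gamma/2}-\eta\Big)\le-\ln p^*\le\frac{\gamma N}2+\ln\frac N\eta .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
By \eqref{eq:diamup}, the orders $N$, $N^{1/n}$ and $D$ in Corollary~\ref{cor:thin} cannot be improved. On bounded-degree graphs with diameter of order $\ln N$, such as expanders, the worst-case probability decays only polynomially in $N$. On rings, the ratio of the two bounds in (iii) tends to $1$ if first $N\to\infty$ and then $\gamma,\eta\to0$.
\end{remark}

The next statement shows that both additional assumptions are needed.

\begin{proposition}\label{prop:nec}
Let $G$ be connected and $\eta\in(0,1)$. In each of the following cases, there is a network on $G$ with CSBCs of level $\eta$ that reaches $\prod_iX_{u_i}$ from a state in $X_0$ with probability exactly $\eta$:
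\begin{enumerate}
\item[(i)] Assumption~\ref{as:ind} holds, and \eqref{eq:lmi} holds with $\varepsilon=0$;
\item[(ii)] condition \eqref{eq:lmi} holds with $\varepsilon=1$ and $(\mathrm C_\gamma)$ holds for every $\gamma$, but the noises are dependent.
\end{enumerate}
\end{proposition}

\section{Control Policy and Probability Computation}\label{sec:spec}

\subsection{Class of Specifications}

Let $\mathcal A=(Q,q_0,\mathcal{AP},\delta,\mathit{Acc})$ be a deterministic Streett automaton with finite state set $Q$, finite alphabet $\mathcal{AP}$ and transition function $\delta$. A run is accepting if, for each pair $\langle E,F\rangle\in\mathit{Acc}$, it visits $E$ finitely often or $F$ infinitely often. These automata recognize all $\omega$-regular languages. A labeling $L:X\to\mathcal{AP}$ turns a trajectory $\mathbf x$ into the run $q(0)=q_0$, $q(k+1)=\delta(q(k),L(x(k)))$. We write $L(\mathbf x)\models\mathcal A$ if this run is accepting.

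An \emph{edge} is a pair $e=(q,q')$ with $q\ne q'$ and $\delta(q,p)=q'$ for some letter $p$. Its region is $X_e=\{x:\delta(q,L(x))=q'\}$. The run \emph{takes $e$ at time $k$} if $(q(k),q(k+1))=e$. A \emph{walk} is a finite sequence of consecutive edges starting at $q_0$. A set $\mathcal W$ of walks \emph{covers} the letter $p$ if, for every rejected word beginning with $p$, the sequence of edges taken by its run begins with a member of $\mathcal W$.

\subsection{Control Policy}

Attach local controllers $\nu^e=(\nu^e_i)_{i\in V}$ to each edge $e$. The switching policy $\varpi$ applies $\nu^e$ from the time at which $e$ is taken until the next edge is taken. Before the first edge, it applies any fixed stationary controller.

A pair $(e,e')$ of consecutive edges is a \emph{safety task}. It is \emph{certified} if there are CSBCs with controllers $\nu_i^e$, together with $\gamma,\theta,t,\mu,b$ as in Theorem~\ref{thm:main}, such that
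\[
X_e\subseteq X_0\qquad\text{and}\qquad X_{e'}\subseteq\{x:\mu(I(x))\ge b\}.
\]
These data may depend on the task. Let $\chi(e,e')$ be the right-hand side of \eqref{eq:main} for a certified task, and let $\chi(e,e')=1$ otherwise.

\subsection{Probability Computation}

\begin{theorem}\label{thm:omega}
Let Assumption~\ref{as:ind} hold and let $\mathcal W$ cover $p$. For every $x(0)\in L^{-1}(p)$, the policy $\varpi$ achieves
\begin{equation}\label{eq:omega}
\PP\{L(\mathbf x)\models\mathcal A\}\ge1-\sum_{(e_1,\dots,e_n)\in\mathcal W}\ \prod_{l=1}^{n-1}\chi(e_l,e_{l+1}).
\end{equation}
\end{theorem}

The sum runs over a covering set of walks, which may repeat edges, so that repeated attempts at a task are counted. With sum-type certificates, each certified task between product regions contributes the factor $\bar\eta$, as in \cite[Theorem 6.1]{ALZ}. Here it contributes $e^{-cD}$ under the hypotheses of Corollary~\ref{cor:diam}(i) or (ii), with $c$ as given there. Thus, if $\mathcal W$ is finite and each of its walks contains at least $z$ such tasks, the specification holds with probability at least $1-|\mathcal W|e^{-czD}$, compared with $1-|\mathcal W|\eta^z$.

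\section{Case Study}

Consider a ring of $N\ge3$ rooms. Let $x_i\in\R$ be the normalized deviation of the temperature of room $i$ from its set point, with
\[
x_i(k+1)=0.8\,x_i(k)+\nu_i(k)+0.1\,w_i(k)+0.5\,\varsigma_i(k)x_i(k),
\]
where $y_i=x_i$ and $w_i=y_{i-1}+y_{i+1}$. The noises are independent with mean $0$ and variance $1$. Their laws are otherwise arbitrary and may have heavy tails. Let $X_{0_i}=[-0.5,0.5]$ and $X_{u_i}=\{|x_i|\ge1\}$.

The function $\B_i=x_i^2$ is a CSBC with $\nu_i=-0.4x_i$, $\eta_i=1/4$ and
\[
s_i=(0.4y_i+0.1w_i)^2-0.75y_i^2\le-0.51y_i^2+0.06(y_{i-1}^2+y_{i+1}^2),
\]
where the last step is the Cauchy--Schwarz inequality. For $\gamma$-regular $a$, it follows that $\sum_ia_is_i\le(0.12e^\gamma-0.51)\sum_ia_iy_i^2$. Hence $(\mathrm C_1)$ holds for every $N$. Corollary~\ref{cor:thin} with $\ell=N$ and $t=1/2$ gives the following infinite-horizon bounds.

\begin{center}
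\begin{tabular}{lccc}
\toprule
Rooms unsafe at once & Sum \eqref{eq:old} & New bound \eqref{eq:thin} & Value for $N=300$\\
\midrule
all & $0.25$ & $e^{-5N/24}$ & $<10^{-27}$\\
at least half & $0.5$ & $e^{-N/24}$ & $<4\cdot10^{-6}$\\
\bottomrule
\end{tabular}
\end{center}

Now label $X_0$ by $p_0$, the states with at least half of the rooms unsafe by $p_1$, and the remaining states by $p_2$. The requirement that $p_1$ never occurs after $p_0$ is expressed by the transitions $\delta(q_0,p_0)=q_1$ and $\delta(q_1,p_1)=q_2$, self-loops on all other letters, and $\mathit{Acc}=\{\langle\{q_2\},\varnothing\rangle\}$. The single walk $((q_0,q_1),(q_1,q_2))$ covers every letter. For $N=300$, Theorem~\ref{thm:omega} certifies this specification with probability above $0.999996$. The sum of the same local certificates certifies $0.5$.

\section{Discussion and Conclusion}

\subsection{Discussion}
Our results have four limitations. First, they concern collective failures and do not give a small bound on the probability that some single subsystem becomes unsafe. Second, a positive margin in \eqref{eq:lmi} forces $\sum_k\E\|y(k)\|^2<\infty$, so persistent excitation has to be handled on a finite horizon through Remark~\ref{rem:ext}(i). Third, the two sides of \eqref{eq:tight} use different values of the parameter in $\kappa$. We prove that the orders match only for the classes in Corollary~\ref{cor:diam}. Fourth, the converse results concern a single safety task. The decomposition in Section~\ref{sec:spec} uses safety tasks only and is not claimed to be complete.

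\subsection{Conclusion}
We constructed a control barrier certificate for a network as a minimum of products of local certificates. With independent noises, a uniform margin and gains, and local levels bounded away from $1$, it replaces a size-independent guarantee by one that decays exponentially in the diameter of bounded-degree and vertex-transitive graphs. No local certificate or controller has to be recomputed. We also showed that this order is the best that the local information supports, and we transferred the bound to $\omega$-regular specifications.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $a$ be $\gamma$-regular. Put $z_i=\sqrt{a_i}\,y_i$, and let $R$ have blocks $R_{ij}=(\sqrt{a_i/a_j}-1)M_{ij}$. Then $\sqrt{a_i}(My)_i=((M+R)z)_i$. We have $R_{ii}=0$ and $\|R_{ij}\|\le(e^{\gamma/2}-1)\|M_{ij}\|$, so
\[
\|Rz\|^2\le(e^{\gamma/2}-1)^2\sum_i\Big(\sum_{j\ne i}\|M_{ij}\|\,\|z_j\|\Big)^2\le u^2\|z\|^2 .
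\]
Since each $s_i$ is a quadratic form,
\begin{align*}
\sum_ia_is_i((My)_i,y_i)&=\sum_is_i\big((Mz+Rz)_i,z_i\big)\\
&=\sum_is_i((Mz)_i,z_i)+2(Rz)^T(\sX^{11}M+\sX^{12})z+(Rz)^T\sX^{11}Rz .
\end{align*}
The first term is at most $-\varepsilon\|z\|^2$ by \eqref{eq:lmi}. The other two add up to at most $\varepsilon\|z\|^2$ by \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Write $K_{cj}=\mu_ce^{\gamma d(c,j)}$. Fix $x\in X$, and put $y_j=h_j(x_j)$, $b_j=\B_j(x_j)$ and $s_j=s_j((My)_j,y_j)$. For a map $\phi$, let $A_c=\sum_{j\in\phi^{-1}(c)}K_{cj}b_j$, and define
\[
\pi_j=\frac{K_{\phi(j)j}}{1+A_{\phi(j)}} .
\]

\emph{Step 1: some minimizer $\phi$ in \eqref{eq:B} satisfies}
\begin{equation}\label{eq:price}
\pi_j=\min_{c\in V}\frac{K_{cj}}{1+A_c},\qquad\forall j\in V.
\end{equation}
Take any minimizer. Let $b_j>0$ and $c\ne\phi(j)$, and put $\pi'=K_{cj}/(1+A_c)$. Reassigning $j$ to $c$ multiplies the product by $(1-\pi_jb_j)(1+\pi'b_j)$. By minimality this factor is at least $1$, that is, $(\pi'-\pi_j)b_j\ge\pi_j\pi'b_j^2$. Hence $\pi'\ge\pi_j$, and \eqref{eq:price} holds for $j$.

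If $b_j=0$, reassigning $j$ changes none of the numbers $A_c$. We may therefore assign every such $j$ to a center that attains the minimum in \eqref{eq:price}. Fix the resulting minimizer $\phi$.

\emph{Step 2: $\pi$ is $\gamma$-regular.} For $i\sim j$ and every $c$, we have $K_{ci}\le e^\gamma K_{cj}$. Dividing by $1+A_c$ and minimizing over $c$ gives $\pi_i\le e^\gamma\pi_j$. Therefore $(\mathrm C_\gamma)$ yields $\sum_j\pi_js_j\le0$.

\emph{Step 3: the expectation.} Let $x^+=f(x,\nu(x),\varsigma)$ and $b_j^+=\B_j(x_j^+)$. For fixed $x$, the variable $b_j^+$ depends only on $\varsigma_j$. Hence these variables are independent, and $0\le\E b_j^+\le b_j+s_j$ by \eqref{eq:csbc}. The map $\phi$ depends only on $x$. It is admissible in the minimum that defines $\B(x^+)$, and its clusters are disjoint. Thus
\begin{align*}
\E[\B(x^+)]&\le\prod_c\Big(1+\sum_{j\in\phi^{-1}(c)}K_{cj}\,\E b_j^+\Big)
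\le\prod_c\Big(1+A_c+\sum_{j\in\phi^{-1}(c)}K_{cj}s_j\Big)\\
&=\B(x)\prod_c\Big(1+\sum_{j\in\phi^{-1}(c)}\pi_js_j\Big)
\le\B(x)\exp\Big(\sum_j\pi_js_j\Big)\le\B(x).
\end{align*}
All factors are positive because $b_j+s_j\ge0$. This justifies applying $1+z\le e^z$ factor by factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $\phi(j)=j$ gives $\B(x)\le\prod_i(1+\mu_i\B_i(x_i))$, which implies the upper bound in \eqref{eq:sandwich}.

For the lower bound, fix any $\phi$ and any $c$, and keep the notation of the previous proof. List the elements of $I(x)\cap\phi^{-1}(c)$ as $j_1,\dots,j_n$, in nondecreasing order of distance from $c$. Put $m_0=0$ and $m_l=\mu_{j_1}+\dots+\mu_{j_l}$. The vertices $j_1,\dots,j_l$ lie in $\Nb(c,d(c,j_l))$, so \eqref{eq:frost} gives
\[
(\gamma-\theta)\,d(c,j_l)\ge(m_l-t)_+ ,
\]
where $z_+=\max\{z,0\}$. Since $\mu$ is $\theta$-regular, $K_{cj}\ge\mu_je^{(\gamma-\theta)d(c,j)}$. Using $b_{j_l}\ge1$, we obtain
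\[
1+A_c\ge1+\sum_{l=1}^n(m_l-m_{l-1})e^{(m_l-t)_+}\ge g(m_n),\qquad g(m):=1+\int_0^me^{(z-t)_+}dz .
\]
We have $g(m)=1+m$ for $m\le t$ and $g(m)=t+e^{m-t}$ for $m\ge t$. In both cases $g(m)\le(1+t)g'(m)$. As $g(0)=1$, it follows that $g(m)\ge e^{m/(1+t)}$. Hence
\[
1+A_c\ge\exp\Big(\frac{\mu(I(x)\cap\phi^{-1}(c))}{1+t}\Big).
\]
Multiplying over $c$ and minimizing over $\phi$ proves the lower bound.

By \eqref{eq:sandwich} and Lemma~\ref{lem:super}, $\B$ is a CBC with levels $\beta_0=\exp(\sum_i\mu_i\eta_i)$ and $\beta_u=\exp(b/(1+t))$. Now \eqref{eq:main} follows from \eqref{eq:ville}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thin}]
Take $\theta=0$ and $\mu_i=t\ell/N$. Then $\mu(\Nb(c,r))\le t(2r+1)\le t+\gamma r$. Theorem~\ref{thm:main} with $b=t\ell\rho$ gives \eqref{eq:thin} if $\rho>(1+t)\bar\eta$, and otherwise \eqref{eq:thin} is trivial. For \eqref{eq:thin2}, take $t=\frac12\min\{\gamma,\rho-\bar\eta\}$ and use $\rho/(1+t)\ge\rho-t$.

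In a path or a ring, a ball has at most $2r+1$ vertices. In a cubic grid of side $\ell=N^{1/n}$, a ball lies in a slab of at most $(2r+1)N/\ell$ vertices. In a vertex-transitive graph, take a shortest path of length $D$ and select every $(2r+1)$-th vertex on it, starting with the first. The balls of radius $r$ around these vertices are disjoint and have equal size. There are at least $(D+1)/(2r+1)$ of them, so each has at most $(2r+1)N/(D+1)$ vertices.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ext}]
(i) Choosing $c=j$ in \eqref{eq:price} shows that $\pi_j\le\mu_j$. Step 3, with $s_j+\psi_j$ in place of $s_j$, gives $\E[\B(x^+)]\le e^\Psi\B(x)$, where $\Psi=\sum_j\mu_j\psi_j$. Apply Ville's inequality to $e^{-k\Psi}\B(x(k))$ and use \eqref{eq:sandwich}.

(ii) The numbers $\pi_j=\tau/(1+\tau b_j)$ lie in $[\tau e^{-\gamma},\tau]$, so $\pi$ is $\gamma$-regular. Step 3 therefore applies to the product over singletons. This product is at most $(1+\tau\bar\eta)^N$ on $X_0$, by the inequality of arithmetic and geometric means. It is at least $(1+\tau)^{\rho N}$ when $|I(x)|\ge\rho N$.
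\end{proof}

The converse results need two auxiliary lemmas. The first builds a network in which each cluster gathers its energy at the center, stakes it on one random event, and redistributes it.

\begin{lemma}\label{lem:real}
Let $\gamma\ge0$ and $\eta\in(0,1)$. Let $(C_c)_{c\in\mathcal C}$ be a partition of $V$ with $c\in C_c$, and put
\[
\alpha_c=\eta\,\frac{\sum_{j\in C_c}e^{-\gamma d(c,j)}}{\sum_{j\in C_c}e^{\gamma d(c,j)}}\in(0,1).
\]
There is a network on $G$ that satisfies Assumption~\ref{as:ind} and has CSBCs of level $\eta$ with the following properties. Condition $(\mathrm C_\gamma)$ holds, \eqref{eq:lmi} holds with $\varepsilon=1-e^{-\gamma}$, and $\prod_iX_{u_i}$ is reached from $X_0$ with probability at least $\prod_{c\in\mathcal C}\alpha_c$.
\end{lemma}

\begin{proof}
Subsystem $i$ has state $x_i=(b_i,n_i)\in\R_{\ge0}\times\N$ and input set $U_i=\{0\}$. Let $X_{0_i}=\{(\eta,0)\}$, $X_{u_i}=\{b_i\ge1\}$ and $\B_i=b_i$. Its output is $y_i=(y_{ij})_{j\sim i}$ and its internal input is $w_i=(y_{ji})_{j\sim i}$, so $M$ is a permutation matrix supported on $G$.

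For a schedule $g_{ij}(n)\ge0$ specified below, set $y_{ij}=\sqrt{g_{ij}(n_i)}$ if $\sum_{l\sim i}g_{il}(n_i)\le b_i$, and $y_{ij}=0$ otherwise. Then $\|y_i\|^2\le b_i$. The dynamics are
\[
b_i^+=\xi_i\big(b_i-\|y_i\|^2+e^{-\gamma}\|w_i\|^2\big),\qquad n_i^+=n_i+1 .
\]
The noises $\varsigma_i$ are independent and uniform on $[0,1]$. If $i\in\mathcal C$ and $n_i=D$, then $\xi_i=\mathbf 1\{\varsigma_i\le\alpha_i\}/\alpha_i$. In all other cases $\xi_i=1$.

Since $\E\xi_i=1$, inequality \eqref{eq:csbc} holds with $s_i=e^{-\gamma}\|w_i\|^2-\|y_i\|^2$. For $\gamma$-regular $a$,
\[
\sum_ia_is_i=\sum_i\sum_{j\sim i}(e^{-\gamma}a_j-a_i)\,y_{ij}^2\le0 .
\]
This is $(\mathrm C_\gamma)$, and the choice $a_i=1$ gives the stated margin.

The schedule is described by parcels. A parcel follows a fixed shortest path, crosses one edge per step, and stays at its destination once it arrives. Its size is multiplied by $e^{-\gamma}$ at each crossing. At time $0$, every $j\in C_c$ sends a parcel of size $\eta$ to $c$. At time $D+1$, these parcels are replaced by new ones: every center $c$ sends a parcel of size $e^{\gamma d(c,j)}$ to each $j\in C_c$. Let $g_{ij}(n)$ be the total size, before crossing, of the parcels that move from $i$ to $j$ in step $n$.

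By induction, for $k\le D$ the value $b_i(k)$ is the total size of the parcels located at $i$. In particular, the test in the output map is always passed. At time $D$, center $c$ holds $\eta\sum_{j\in C_c}e^{-\gamma d(c,j)}$, all other vertices hold $0$, and nothing moves in step $D$.

With probability $\prod_c\alpha_c$, we have $\varsigma_c(D)\le\alpha_c$ for all $c\in\mathcal C$. On this event $b_c(D+1)=\sum_{j\in C_c}e^{\gamma d(c,j)}$, which is the total size of the new parcels at $c$. The same induction then gives $b_j(2D+1)=1$ for every $j\in V$.
\end{proof}

The second lemma extracts a partition from the linear program.

\begin{lemma}\label{lem:part}
Let $\gamma>0$ and let $v$ attain the maximum in \eqref{eq:cap}. There are a partition $(C_c)_{c\in\mathcal C}$ of $V$ and radii $r_c\in\N$ such that, for every $c\in\mathcal C$,
\begin{gather}
\Nb(c,r_c)\subseteq C_c,\qquad v(\Nb(c,r_c))=1+\gamma r_c,\label{eq:p1}\\
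e^{\gamma d(c,j)}\le e^{6\gamma r_c}\,v_j/v_c,\qquad\forall j\in C_c.\label{eq:p2}
\end{gather}
\end{lemma}

\begin{proof}
Call a ball \emph{tight} if its constraint in \eqref{eq:cap} holds with equality. For $j\in V$, let
\[
T_j=\{i\in V: v_j=e^{\gamma d(i,j)}v_i\},
\]
and note that $j\in T_j$. We claim that $T_j$ meets a tight ball.

If $i\in T_j$, $l\sim i$ and $v_i=e^\gamma v_l$, then
\[
v_j=e^{\gamma(d(i,j)+1)}v_l\ge e^{\gamma d(l,j)}v_l\ge v_j ,
\]
so $l\in T_j$. Hence every constraint $v_i\le e^\gamma v_l$ with $i\in T_j$ and $l\notin T_j$ is slack. If $T_j$ met no tight ball, we could multiply $v$ on $T_j$ by a factor slightly above $1$ and remain feasible. This would contradict optimality, and the claim follows.

Go through the tight balls in nonincreasing order of radius, and keep a ball if it is disjoint from those already kept. Denote the kept balls by $\Nb(c,r_c)$, $c\in\mathcal C$. Every tight ball meets a kept ball of at least the same radius, so it lies in some $\Nb(c,3r_c)$. By the claim, each $j$ therefore admits $c\in\mathcal C$ and $i\in T_j$ with $d(c,i)\le3r_c$. Put $j$ into $C_c$ for one such $c$. If $j$ lies in a kept ball, choose the center of that ball and $i=j$. This gives \eqref{eq:p1}.

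Finally, $v_c\le e^{3\gamma r_c}v_i$ by regularity, so
\[
e^{\gamma d(c,j)}\le e^{3\gamma r_c}e^{\gamma d(i,j)}=e^{3\gamma r_c}v_j/v_i\le e^{6\gamma r_c}v_j/v_c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For the left inequality, let $\theta=\gamma/(1+t)$, let $v$ attain $\kappa_\theta$, and put $\mu=tv$. Then $\mu$ is $\theta$-regular, and
\[
\mu(\Nb(c,r))\le t+t\theta r=t+(\gamma-\theta)r .
\]
This holds for $r\le D$, and hence for all $r\in\N$. Apply Theorem~\ref{thm:main} with $b=\mu(V)=t\kappa_\theta$, and use $\sum_i\mu_i\eta_i\le t\eta\kappa_\theta$. For $t=(1-\eta)/2$, we have $\theta\ge2\gamma/3$ and $1/(1+t)-\eta\ge1-t-\eta=(1-\eta)/2$. This gives the particular case.

For the right inequality, let $v$ attain $\kappa_\gamma$, and apply Lemma~\ref{lem:real} to the partition of Lemma~\ref{lem:part}. For $j\in\Nb(c,r_c)$, regularity gives $v_j/v_c\le e^{\gamma r_c}$, so $e^{-\gamma d(c,j)}\ge e^{-2\gamma r_c}v_j/v_c$. By \eqref{eq:p1} and \eqref{eq:p2},
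\[
\sum_{j\in C_c}e^{-\gamma d(c,j)}\ge\frac{e^{-2\gamma r_c}}{v_c},\qquad
\sum_{j\in C_c}e^{\gamma d(c,j)}\le\frac{e^{6\gamma r_c}\,v(C_c)}{v_c}.
\]
Since $v(C_c)\ge1+\gamma r_c$ and $\ln z\le z-1$,
\begin{align*}
\ln\frac1{\alpha_c}&\le\ln\frac1\eta+8\gamma r_c+\ln v(C_c)\\
&\le\ln\frac1\eta+9\big(v(C_c)-1\big)\le\max\Big\{9,\ln\frac1\eta\Big\}\,v(C_c).
\end{align*}
Summing over $c$ and using $\sum_cv(C_c)=\kappa_\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diam}]
Apply Lemma~\ref{lem:real} with the single cluster $V$. Then $\alpha_c\ge\eta e^{-2\gamma D}$, which gives \eqref{eq:diamup}. On a ring, $\alpha_c\ge\eta/(Ne^{\gamma N/2})$, which gives the right inequality in (iii).

For the lower bounds, we may raise all levels $\eta_i$ to $\eta$. Statement (i) is then \eqref{eq:thin2} with $\rho=1$ and $\ell=D+1$. The left inequality in (iii) is \eqref{eq:thin} with $\rho=1$, $\ell=N$ and $t=\gamma/2$.

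For (ii), apply Lemma~\ref{lem:part} with $\theta$ in place of $\gamma$. A ball of radius $r$ has at most $(\Delta+1)^r$ vertices, so \eqref{eq:p1} and regularity give
\[
1\le(\Delta+1)^{r_c}e^{\theta r_c}v_c .
\]
Moreover, $v_j\le1$ by the constraints with $r=0$. Hence \eqref{eq:p2} shows that every $j\in C_c$ satisfies
\[
d(c,j)\le R_c:=r_c\big(7+\theta^{-1}\ln(\Delta+1)\big).
\]
A shortest path of length $D$ has $D+1$ vertices, of which at most $2R_c+1$ lie in $C_c$. Put $H=(14\theta+2\ln(\Delta+1))/\theta^2$, so that $2R_c=H\theta r_c$. By \eqref{eq:p1},
\[
D+1\le\sum_{c\in\mathcal C}(1+H\theta r_c)\le(1+H)\sum_{c\in\mathcal C}(1+\theta r_c)\le(1+H)\,\kappa_\theta .
\]
Combine this with $-\ln p^*\ge\frac14(1-\eta)^2\kappa_\theta$ from Theorem~\ref{thm:tight}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
(i) Lemma~\ref{lem:real} with $\gamma=0$ and a single cluster gives probability at least $\eta$. By \eqref{eq:old}, the probability is also at most $\eta$.

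(ii) Let $X_i=\R_{\ge0}$, $X_{0_i}=\{\eta\}$, $X_{u_i}=[1,\infty)$, $h_i=0$ and $M=0$. Let $x_i^+=x_i\mathbf 1\{\varsigma\le\eta\}/\eta$, where the same uniform variable $\varsigma$ on $[0,1]$ drives all subsystems. Then $\B_i=x_i$ is a CSBC with $s_i=-y_i^2$, so \eqref{eq:lmi} holds with $\varepsilon=1$ and $(\mathrm C_\gamma)$ holds for all $\gamma$. With probability $\eta$, all states equal $1$ at time $1$. Otherwise they all equal $0$ from time $1$ on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omega}]
Fix $(e_1,\dots,e_n)\in\mathcal W$. Let $\Omega_l$ be the event that the first $l$ edges taken are $e_1,\dots,e_l$, and let $k_l$ be the time at which the $l$-th edge is taken. The event $\Omega_l\cap\{k_l=k\}$ is determined by $x(0),\dots,x(k)$. It is therefore independent of $\varsigma(k),\varsigma(k+1),\dots$, and on it we have $x(k)\in X_{e_l}$.

Let $\tilde x$ start from $x(k)$ at time $k$, be driven by the same noises, and use $\nu^{e_l}$ forever. On the above event, $\tilde x$ agrees with $x$ up to and including the time at which the next edge is taken. If that edge is $e_{l+1}$, then $\tilde x$ visits $X_{e_{l+1}}$. Conditionally on $x(0),\dots,x(k)$, this has probability at most $\chi(e_l,e_{l+1})$, by Theorem~\ref{thm:main} for a certified task and trivially otherwise.

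Summing over $k$ gives $\PP(\Omega_{l+1})\le\chi(e_l,e_{l+1})\PP(\Omega_l)$, so $\PP(\Omega_n)\le\prod_{l<n}\chi(e_l,e_{l+1})$. Since $\mathcal W$ covers $p$, every rejected trajectory belongs to the event $\Omega_n$ of some walk in $\mathcal W$. The set $\mathcal W$ is countable, and the union bound yields \eqref{eq:omega}.
\end{proof}

\end{document}
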